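# LEAST FIXED POINTS OF MONOTONE MULTILINEAR MAPS: HIGH RESIDUAL PRECISION IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterating a continuous monotone map of the unit cube from zero selects its least fixed point, but reaching residual $2^{-p}$ can take exponentially many steps. For monotone maps of $[0,1]^n$ that are multilinear or quadratic, we compute a point below the least fixed point, with residual at most $2^{-p}$, in deterministic time $(n+p)^{O(\log n)}$. The algorithm uses only evaluations and assumes no convexity, contraction, or uniqueness. In quasi-polynomial time, it finds the largest throttling equilibrium, up to an exponentially small budget perturbation, for every efficiently evaluable substitutes payment rule. It also computes $p$ bits of the critical threshold of any monotone multilinear recursion fixing the origin. Finally, the residual problem is NP-hard for general monotone cubic maps, and coordinate approximation is NP-hard even for multilinear maps.

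## 1 INTRODUCTION

When monotone rules act on independent random inputs, their expected outputs form a monotone multilinear map $F:[0,1]^n\to[0,1]^n$. Such maps describe randomized participation in markets, cascades on trees, and erasure decoding. They often have several fixed points, and the relevant one is usually extremal. We write $\mu(F)$ for the least fixed point. The greatest is obtained by reflecting the cube.

Anonymous (2027) computes first-price throttling equilibria in time polynomial in the input length and the number of bits of residual accuracy. That proof uses two properties of payments: entry lowers incumbent payments, and entry does not lower total revenue. The first gives monotonicity. The second gives diagonal dominance, uniqueness, and a smooth continuation path. We show that high precision remains attainable without the second property, in quasi-polynomial time, and that the extremal solution can be selected.

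**The Selection Obstacle.** Let all three components of $F$ equal $\lambda+(1-\lambda)\mathrm{Maj}(x_1,x_2,x_3)$, where $\mathrm{Maj}$ is the multilinear extension of majority. As $\lambda$ passes $1/9$, the least fixed point jumps from $\frac14\mathbf 1$ to $\mathbf 1$. There is no continuous path of least fixed points to follow, and a long step may pass over the solution.

We instead move upward while solving a constant fraction of the equations implicitly. The remaining equations inherit a complex form of monotonicity, so the procedure can recurse. Elimination requires nearly constant diagonal derivatives. A zero-counting argument shows that their estimates need only polynomially many updates in each call.

**Main Theorem.** Vector inequalities are coordinatewise, and $n\ge2$.

**Theorem 1.1 (Least Fixed Points).** *Let $F:[0,1]^n\to[0,1]^n$ be monotone, and either multilinear or of degree at most two. Given an evaluation oracle and an integer $p\ge1$, a deterministic algorithm outputs a rational $y\in[0,1]^n$ with*

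$$y\le\mu(F),\qquad y\le F(y)\le y+2^{-p}\mathbf 1 \tag{1}$$

*in time $(n+p)^{O(\log n)}$.*

Iteration from zero attains (1) within $n2^p$ steps, and can need $\Omega(2^p)$ steps even for affine maps. Condition (1) implies

$$\mu\big((F-2^{-p}\mathbf 1)_+\big)\le y\le\mu(F).$$

Thus $y$ lies between the least fixed points of two maps at distance at most $2^{-p}$. It need not be close to $\mu(F)$ in coordinates.

**Further Results.** Corollary 4.1 treats throttling with substitutes payments and multiple equilibria. Corollary 4.2 computes critical thresholds with a bound on the error in the threshold itself. Theorem 5.1 shows that allowing arbitrary cubic maps, or demanding coordinate accuracy, makes the problem NP-hard.

### 1.1 Related Work

**Tarski Fixed Points.** Chen et al. (2026a) find some fixed point of a monotone map on $[M]^n$ in time $(\log M)^{O(\log^2n)}$, and superpolynomially many queries are necessary (Chen et al., 2026b). That algorithm does not select an extremal point. For general monotone maps, the least fixed point is NP-hard to compute already in one dimension (Etessami et al., 2020).

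**Polynomial Systems and Throttling.** For polynomials with nonnegative coefficients, Newton's method converges to the least fixed point, but coordinate approximation is PosSLP-hard (Etessami & Yannakakis, 2009). It takes polynomial time for probabilistic systems (Etessami et al., 2012) and at most exponential time in general (Stewart et al., 2013). These analyses use convexity along nonnegative directions, which fails for $x+y-xy$ and for majority. General real-algebraic algorithms are exponential in $n$ (Basu et al., 2006). Throttling equilibria were introduced by Chen et al. (2021). For markets meeting both of its payment conditions, the polynomial bound of Anonymous (2027) is better than ours.

**Analytic and Combinatorial Methods.** We take from Anonymous (2027) the observation that positive combinations of products of $x_k$ and $1-x_k$ do not cancel in a complex neighborhood. Removing a large diagonally dominant block follows the linear solvers of Kyng et al. (2016). Our zero count adapts the factorization of disconjugate differential operators (Pólya, 1922; Nehari, 1967). Chebyshev encodings of satisfiability appear in Perrucci & Sabia (2007). Our contribution is a class of nonlinear systems closed under elimination, together with a bound on how often elimination must restart.

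## 2 PRELIMINARIES

We use the maximum norm and its induced matrix norm. Comparing a vector with a scalar compares every coordinate. The symbol $\circ$ denotes the coordinatewise product, and $x^{i\leftarrow t}$ is $x$ with coordinate $i$ replaced by $t$. An evaluation oracle returns a value to any requested absolute precision. Each call is charged the length of its query and answer.

**Definition 2.1 (Positive System).** A polynomial map $\Phi:[0,1]^n\to[-1,1]^n$ of total degree at most $D$, where $D\ge1$, is *positive* if $\Phi(\mathbf 1)\le0$ and every $\partial_k\Phi_i$ with $k\ne i$ is a nonnegative combination of products of at most $D$ factors of the form $x_j$ or $1-x_j$.

The algorithm is not given these representations. The set $\{x:\Phi(x)\le0\}$ is nonempty, compact, and closed under coordinatewise minimum. It therefore has a least element $\mu$.

**Theorem 2.2 (Positive Systems).** *Given $D$, $p$, and an oracle for a positive system, one can compute a rational $y\in[0,1]^n$ satisfying*

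$$y\le\mu,\qquad \Phi(y)\le2^{-p},\qquad y_i>0\implies\Phi_i(y)\ge0$$

*in deterministic time $D^{O(1)}(n+p+\log D)^{O(\log n)}$.*

Theorem 1.1 follows by taking $\Phi(x)=F(x)-x$, since $\mu(F)$ is the least solution of $F(x)\le x$. To verify positivity, expand a nonnegative multilinear derivative in its values at the cube's vertices. A nonnegative affine derivative is its minimum plus nonnegative multiples of the factors $x_j$ and $1-x_j$.

We use three classical inequalities; see Borwein & Erdélyi (1995) for the last two.

- **Carathéodory.** If $g$ is holomorphic on the unit disc, $\operatorname{Re}g\ge0$, and $g(0)$ is real, then $|g(t)-g(0)|\le2|t|g(0)/(1-|t|)$.
- **Markov.** A degree-$D$ polynomial bounded by one on $[0,1]$ has derivative bounded by $2D^2$ there.
- **Bernstein.** A degree-$D$ polynomial bounded by one on $[-1,1]$ satisfies $|g(\mathrm iy)|\le e^{D|y|}$ for real $y$.

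## 3 POSITIVE ELIMINATION

We first solve a local problem: either move a definite distance upward or find an approximate solution. Section 3.5 joins these local moves.

### 3.1 Regular Systems and Ascents

**Definition 3.1.** A holomorphic map $G$ from the open unit polydisc of $\mathbb C^m$ to $\mathbb C^m$ is *regular* if it is real at real points, $\|G\|\le1$, and

$$\operatorname{Re}\partial_kG_i\ge0\qquad(k\ne i).$$

An *$s$-ascent* is a continuous, coordinatewise nondecreasing real path on which $G\ge s$.

The diagonal derivatives may have either sign. Put $w_{ik}=\partial_kG_i(0)\ge0$ for $k\neq i$, and $w_{ii}=0$. Carathéodory's inequality along complex lines, followed by Cauchy's estimate, gives for $k\ne i$

$$|\partial_kG_i(z)-w_{ik}|\le4\|z\|w_{ik}\qquad(\|z\|\le\tfrac12), \tag{2}$$

$$|\partial_i^j\partial_kG_i(z)|\le3\cdot4^jj!\,w_{ik}\qquad(\|z\|\le\tfrac14). \tag{3}$$

On $\|z\|\le1/2$, Cauchy's estimate also shows that $G$ is $2$-Lipschitz and $|\partial_i^jG_i|\le2^jj!$.

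Fix a power of two $N\ge m$ exceeding a sufficiently large absolute constant. Set

$$\eta=N^{-2},\qquad \ell=N^{-3}.$$

On $\|z\|\le2\ell$, each off-diagonal derivative is within relative error $\eta$ of $w_{ik}$.

**Proposition 3.2 (Local Advance).** *Let $G$ be regular, with an oracle on $\|z\|\le1/2$. Let $\varepsilon\in[2^{-N/2},1]$ be a power of two, and suppose $G(0)\ge\sigma$ for a rational $\sigma$ of length $N^{O(1)}$. In time $N^{O(\log(2m))}$, one can compute the rational endpoint $x\in[0,2\ell]^m$ of a $(\sigma-\varepsilon)$-ascent from zero, and report one of two outcomes:*

- **exit:** $\|x\|\ge\ell$;
- **rest:** $G(x)\le\sigma+\varepsilon$.

A call with tolerance $\varepsilon$ uses

$$\delta=\varepsilon N^{-13},\qquad h=\delta^2,$$

and stores points on the grid $h\mathbb Z^m$. Its recursive calls will keep the same $N$, use tolerance $\delta/2$, and have dimension at most $95m/96$. The depth is $O(\log N)$, so the tolerance loses $O(\log^2N)$ bits in total. Hence $\delta\ge2^{-N}$ in every call. This is the only lower bound on the tolerance used in the analysis.

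### 3.2 Anchors for the Diagonal Derivatives

Fix a coordinate $i$. For $a\in[0,2\ell]^m$, put

$$\psi_a(t)=-\partial_iG_i(a^{i\leftarrow t}),$$

and let $\pi_a$ be its degree-$N$ Taylor polynomial at zero. The $j$th Taylor coefficient has magnitude at most $(j+1)2^{j+1}$. Therefore

$$|\psi_a-\pi_a|\le\delta^3\quad(|t|\le2\ell),\qquad |\pi_a|\le4\quad(|t|\le\tfrac18). \tag{4}$$

Call $a$ an *anchor for $i$* if $\psi_a(a_i)\ge2\delta$. For an anchor, write $\pi_a(a_i+t)=\sum_jc_jt^j$ and define

$$d=c_0,\qquad \rho=\min\Big\{\ell,\ \min_{j\ge1,\ c_j\ne0}|c_0/c_j|^{1/j}\Big\},\qquad r=\rho/N^3.$$

We call $d$ its *slope* and $r$ its *radius*. By (4), $d\ge\delta$ and $|c_j|\le4\cdot16^j$. Hence $\rho\ge\delta/64$ and $r\ge\delta^2$. The anchor's *load* at $z$ is

$$\max\Big\{\frac{|z_i-a_i|}{r},\ \frac{\sum_kw_{ik}|z_k-a_k|}{dr}\Big\}.$$

**Lemma 3.3 (Stable Slopes).** *If $z\in\mathbb C^m$ has $\|z\|\le2\ell$ and load at most $300$, then $|\partial_iG_i(z)+d|\le\eta d$.*

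*Proof.* The definition of $\rho$ gives $|\pi_a(z_i)-d|\le d\sum_{j\ge1}(300/N^3)^j$. Truncation contributes at most $\delta^3$. By (3), changing the other coordinates contributes at most $12\cdot300\,dr$. The sum is $O(d/N^3)$. □

Zeros of $\psi_a$ move when the other coordinates move. The next lemma shows that this motion cannot force many anchor changes.

**Lemma 3.4 (Few Anchors).** *Let $a^1\le\dots\le a^{S+1}$ be anchors for $i$, with radii $r_\nu$. Suppose that*

$$G_i(a^{\nu+1})\le G_i(a^\nu),\qquad a_i^{\nu+1}\ge a_i^\nu+r_\nu\qquad(1\le\nu\le S). \tag{5}$$

*Then $S=O(N^6)$.*

The first inequality bounds the change in $\pi_a$ by a small multiple of one of its values. Such changes act lower-triangularly on Taylor coefficients. A triangular factorization removes them, after which a Rolle-type argument applies. Appendix A.1 gives the proof.

### 3.3 Eliminating a Constant Fraction

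**Lemma 3.5 (Closure under Elimination).** *Let $b,x\in[0,\ell)^m$ satisfy $v:=x-b>0$, $G(b)\ge s$, and $G(x)\ge s$. Suppose each coordinate $i$ has an anchor below $b$, with slope $d_i$, radius $r_i$, and load at most $3$ at $x$. Suppose also that*

$$G_i(x)-s\le3d_iv_i\qquad\text{for all }i.$$

*Then there are a partition $[m]=K\sqcup E$ with $|E|\ge m/96$ and a holomorphic map $z(\xi)$ on the unit polydisc of $\mathbb C^K$ such that:*

1. *$z_K(\xi)=x_K+v_K\circ\xi$, $G_E(z(\xi))=s\mathbf 1$, and $|z_i(\xi)-x_i|\le45r_i$ for all $i$;*
2. *$z$ is real and nondecreasing at real points, and an $s$-ascent joins $x$ to $z(0)$;*
3. *$\widehat G(\xi)=G_K(z(\xi))$ is regular.*

*Proof.* **Choosing the block.** Lemma 3.3 applies on the segment from $b$ to $x$. Thus

$$3d_iv_i\ge G_i(x)-G_i(b)\ge(1-\eta)\sum_kw_{ik}v_k-(1+\eta)d_iv_i.$$

The matrix $A_{ik}=w_{ik}v_k/(d_iv_i)$ consequently has row sums at most $5$. Take a rational entrywise upper bound $\widetilde A$ with zero diagonal and row sums at most $6$.

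Color the indices successively with $48$ colors. Give $i$ the color minimizing the sum of $\widetilde A_{ik}+\widetilde A_{ki}$ over earlier indices $k$ of that color. The total weight within color classes is at most $6m/48=m/8$. At least half the indices therefore have row sum at most $1/4$ within their own class. Keeping those of the most frequent color gives

$$|E|\ge m/96,\qquad \sum_{k\in E}A_{ik}\le\tfrac14\quad(i\in E). \tag{6}$$

**Solving its equations.** Write $z_K=x_K+v_K\circ\xi$ and $z_E=x_E+v_E\circ\zeta$, where $\|\xi\|<1$ and $\|\zeta\|\le15$. Since $v_i\le3r_i$, we have $|z_i-x_i|\le45r_i$ and $\|z\|\le2\ell$. Every load at $z$ is at most $3+15\cdot5\cdot3<300$.

For $\tau\in[0,1]$, define

$$T_i(\zeta)=\zeta_i+\frac{G_i(z)-s-\tau(G_i(x)-s)}{d_iv_i}\qquad(i\in E). \tag{7}$$

By Lemma 3.3 and (6), this map is $1/3$-Lipschitz in $\zeta$ and $6$-Lipschitz in $\xi$. Its norm at $\xi=\zeta=0$ is at most $3$. It thus contracts the ball of radius $15$ into the ball of radius $14$. Its fixed point is holomorphic in $\xi$, smooth in $\tau$, and real for real $\xi$. Define $z(\xi)$ by taking $\tau=0$. This proves assertion 1.

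**Preserving positivity.** Let $M=-[\partial_kG_i(z)]_{i,k\in E}$. We claim that every nonzero entry of $M^{-1}$ has argument $O(m\eta)$. Put

$$B_{ik}=\frac{v_k\,\partial_kG_i(z)}{-v_i\,\partial_iG_i(z)}\quad(i\ne k),\qquad B_{ii}=0.$$

On $E$, its absolute row sums are at most $1/3$. Its nonzero entries have arguments of magnitude at most $3\eta$.

For $S\subseteq E$, expand $\Gamma^S=(I-B_{SS})^{-1}$ as a sum over walks. Then

$$\operatorname{Re}\Gamma^S_{ii}\ge\tfrac12,\qquad |\operatorname{Im}\Gamma^S_{ii}|\le\sum_{l\ge1}3\eta l\,3^{-l}=\tfrac94\eta,$$

so $|\arg\Gamma^S_{ii}|\le5\eta$. Splitting a walk at its last visit to $i$ gives

$$\Gamma^S_{ij}=\Gamma^S_{ii}\sum_{k\in S\setminus\{i\}}B_{ik}\Gamma^{S\setminus\{i\}}_{kj}\qquad(j\ne i).$$

Sectors of half-angle below $\pi/2$ are closed under addition. Induction therefore places all entries of $\Gamma^S$ in the sector of half-angle $8\eta|S|$. Since $(M^{-1})_{ij}=v_i\Gamma^E_{ij}/(-v_j\partial_jG_j)$, the claim follows.

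For distinct $i,k\in K$, implicit differentiation gives

$$\frac{\partial z_E}{\partial\xi_k}=v_kM^{-1}\partial_kG_E,\qquad \partial_k\widehat G_i=v_k\big(\partial_kG_i+(\partial_EG_i)M^{-1}\partial_kG_E\big).$$

Every nonzero summand has argument $O(m\eta)=O(1/N)$. This proves assertion 3 and the monotonicity of $z$.

Finally, fix $\xi=0$ and lower $\tau$ from one to zero. The solution starts at $x$, and its $E$ coordinates have velocity $M^{-1}(G_E(x)-s\mathbf 1)\ge0$. Along this path, $G_E\ge s$ and $G_K$ is nondecreasing. It is the required ascent. □

### 3.4 A Rational Algorithm

Anchors are found by a one-dimensional scan, implemented in Appendix A.2.

**Lemma 3.6 (Scan).** *Let $x\in[0,\ell)^m$ be a grid point with $G(x)\ge s$, and fix $i$. In time $N^{O(1)}$, one can raise $x_i$ alone, along an $(s-\delta)$-ascent, to a grid value at most $\ell+h$. The resulting point either has $x_i=\ell$ or is an anchor for $i$ with $s-\delta\le G_i\le s$.*

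To test whether a quantity is *large*, approximate it within $1/2$ and compare with $5/2$. A large quantity is at least $2$, and any other is at most $3$.

**Algorithm 1** $\mathsf{Advance}(G,\sigma,\varepsilon)$

1. If $m=0$, report **rest**. Otherwise set $x=0$ and $s=\sigma$, with no anchors.
2. While $\|x\|<\ell$, perform the first applicable move below and then decrease $s$ by $2\delta$.
   - **Scan.** If some $i$ has no anchor, or its anchor has large load at $x$, apply Lemma 3.6. Record the new anchor if one is found. Set $b\leftarrow x$ and then $x\leftarrow x+h\mathbf 1$.
   - **Double.** Put $v=x-b$. If some $(G_i(x)-s)/(d_iv_i)$ is large, set $x_i\leftarrow x_i+v_i$.
   - **Eliminate.** Apply Lemma 3.5 and obtain $\xi$ from $\mathsf{Advance}(\widehat G,s,\delta/2)$. Replace $x$ by a grid point between $z(\xi)$ and $z(\xi)+2h\mathbf 1$. If the recursive call rested, return $x$ and report **rest**.
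3. Return $x$ and report **exit**.

*Proof of Proposition 3.2.* We argue by induction on $m$.

**The ascent invariant.** At the start of every round, an $s$-ascent joins zero to $x$ and passes through $b$, once $b$ is defined. We check the three moves.

A scan lowers the level by at most $\delta$, and the following displacement lowers it by at most $2h$. During a doubling, the load of anchor $i$ is at most $6$. Thus $G_i$ falls by at most $(1+\eta)d_iv_i$ and stays above $s$, while the other components do not fall.

If neither move applies, all hypotheses of Lemma 3.5 hold. Follow its ascent to $z(0)$, then the image under $z$ of the recursive ascent, and then the rounding segment. The level falls by at most $\delta/2+4h$. If the recursive call rests, the resulting point satisfies

$$G\le s+\delta/2+4h\le\sigma+\varepsilon.$$

All three moves stay in $[0,2\ell]^m$, because $r_i\le\ell/N^3$.

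**Counting scans.** Let $a,a'$ be consecutive anchors for $i$. Their levels differ by at least $2\delta$, so $G_i(a')\le G_i(a)$. Let $x$ be the point from which $a'$ was scanned, and let $d,r$ belong to $a$.

If $x_i\ge a_i+r$, then $a_i'\ge a_i+r$. Otherwise, large load implies $\sum_kw_{ik}(x_k-a_k)\ge2dr$. For $t\in[a_i,a_i+r]$, moving coordinate $i$ first and the other coordinates second gives

$$G_i(x^{i\leftarrow t})\ge G_i(a)-(1+\eta)dr+2(1-\eta)dr>G_i(a).$$

Again $a_i'\ge a_i+r$. Lemma 3.4 now bounds the total number of scans by $O(N^7)$.

**Counting the other moves.** Between scans, $v=x-b$ is nondecreasing and $h\le v_k\le1$. Each doubling, and each elimination whose recursive call exits, multiplies some $v_k$ by at least $1+\ell$. There are therefore $O(m\ell^{-1}\log(1/h))=O(N^5)$ moves between scans.

The total number of rounds is $O(N^{12})$, which is at most $N^{13}/2$. Hence the final level is at least $\sigma-\varepsilon$. The recursion has depth $O(\log(2m))$ and makes $N^{O(\log(2m))}$ calls. Appendix A.3 gives the same bound for bit operations, including evaluation of the implicit systems. □

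### 3.5 Global Error and Running Time

*Proof of Theorem 2.2.* Put $\varepsilon=2^{-p}$. By Markov's inequality, $\Phi$ is Lipschitz with constant $\Lambda=2nD^2$. Define

$$\beta=\frac{\varepsilon}{8\Lambda},\qquad \alpha=\frac{\beta\varepsilon}{16},\qquad \gamma=\frac1{4D},\qquad H_i(x)=\Phi_i(x)+\frac{2\alpha}{x_i}.$$

**Local coordinates.** For $x\in[\alpha,1)^n$, put

$$X_k(z)=x_k+\gamma\min\{x_k,1-x_k\}z_k,\qquad G(z)=H(X(z))/8.$$

We verify that $G$ is regular. On the unit polydisc, each factor $X_k$ or $1-X_k$ has argument of magnitude at most $2\gamma$. Positivity of $\Phi$ therefore puts every off-diagonal derivative of $G$ in the closed right half-plane.

The real points $\operatorname{Re}X+t\operatorname{Im}X/(2\gamma)$ lie in the cube for $t\in[-1,1]$. Bernstein's inequality at $t=2\gamma\mathrm i$ gives $\|\Phi(X)\|\le e^{1/2}<2$. Also $|2\alpha/X_i|<3$, so $\|G\|\le1$. Interpolation at $D+1$ points of the same real segment supplies the complex oracle with polynomial overhead.

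**Joining ascents.** Choose $N=\Theta(n+p+\log D)$ with a sufficiently large constant, and let $R=DN^6$. Choose a power of two $\varepsilon'\in[\varepsilon/(128R),\varepsilon/(64R)]$. Then $\varepsilon'\ge2^{-N/2}$.

Start from $x=\alpha\mathbf 1$, where $H\ge1$, with $\sigma=\varepsilon/16$. Apply Proposition 3.2 with tolerance $\varepsilon'$, move to the image of its output, and decrease $\sigma$ by $\varepsilon'$. Repeat until a call rests. During the first $R$ calls, the joined path is nondecreasing and satisfies $H\ge3\varepsilon/8$.

Set $u_i=\min\{\mu_i+\beta,1-\beta\}$. Since $u\ge\beta$ and $\|u-\mu\|\le\beta$, we have $H(u)\le\varepsilon/4$. The path starts strictly below $u$. At a first contact $x_i=u_i$, we would have $H_i(x)\le H_i(u)\le\varepsilon/4$, a contradiction. Thus the path remains strictly below $u$.

Each exit raises some $\log(x_k/(1-x_k))$ by at least $\gamma\ell/2$. Each of these logarithms has range at most $2\log(1/\alpha)$. There are therefore at most $16nDN^3\log(1/\alpha)<R$ exits, and some call rests with $H(x)\le5\varepsilon/8$. Each update adds $O(N)$ bits to the stored coordinates, so the running time is as stated.

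**The output.** Return $y=(x-\beta\mathbf 1)_+$. Then $y\le\mu$ and $\Phi(y)\le5\varepsilon/8+\Lambda\beta<\varepsilon$. If $y_i>0$, then $x_i>\beta$, and

$$\Phi_i(y)\ge\frac{3\varepsilon}{8}-\frac{2\alpha}{\beta}-\Lambda\beta=\frac{\varepsilon}{8}.\qquad\square$$

## 4 SUBSTITUTES MARKETS AND CRITICAL THRESHOLDS

### 4.1 Throttling without Revenue Monotonicity

Bidder $i$ pays $\pi_i(S)\ge0$ when the participating set is $S$, and pays zero if $i\notin S$. Payments are *substitutes* if $\pi_i(S\cup\{k\})\le\pi_i(S)$ whenever $i\in S$. Let $P_i(\theta)$ be her expected payment under independent participation probabilities $\theta$. Given positive budgets $B$, a vector is feasible if $P(\theta)\le B$. It is an equilibrium if, in addition, $\theta_i<1$ implies $P_i(\theta)=B_i$.

As in Anonymous (2027, Appendix B.1), the feasible set is closed under coordinatewise maximum. Its largest element $\theta^\star(B)$ is an equilibrium, since a throttled bidder with unused budget could otherwise raise her probability. Other equilibria may exist. If two bidders pay one when alone and zero together, budgets $3/16$ give the equilibria $\frac14\mathbf 1$, $\frac34\mathbf 1$, and $\mathbf 1$.

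**Corollary 4.1 (Largest Equilibrium).** *Consider substitutes markets with positive rational budgets, encoding length $L\ge n$, and a uniform polynomial-time evaluator for $P$. For $\delta=2^{-p}$, one can compute in time $(L+p)^{O(\log n)}$ a feasible rational $\theta$ such that*

$$\theta^\star((1-\delta)B)\le\theta\le\theta^\star(B),\qquad \theta_i<1\implies P_i(\theta)\ge(1-\delta)B_i.$$

*Proof.* Singleton payments give an integer $C\ge1$, of polynomial length, with $P_i\le CB_i$ for all $i$. The multilinear system

$$\Phi_i(x)=\frac1C\left(\frac{P_i(\mathbf 1-x)}{B_i}-(1-\delta)\right)$$

is positive, and its least solution is $\mathbf 1-\theta^\star((1-\delta)B)$. Apply Theorem 2.2 with residual at most $\delta/C$, and set $\theta=\mathbf 1-y$. Its three conclusions give the lower bound, feasibility, and budget exhaustion. Feasibility gives the upper bound. □

### 4.2 Thresholds to Prescribed Precision

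Let $f:[0,1]^n\to[0,1]^n$ be monotone and multilinear, with $f(0)=0$. Define

$$\lambda^\star=\inf\big(\{\lambda\in(0,1]:\lambda f\text{ has a nonzero fixed point}\}\cup\{1\}\big).$$

An example is the erasure-decoding threshold of an unpunctured protograph LDPC ensemble with no parallel edges or degree-one variable nodes (Richardson & Urbanke, 2008).

**Corollary 4.2 (Critical Thresholds).** *Given an oracle for such an $f$, one can approximate $\lambda^\star$ within $2^{-p}$ in time $(n+p)^{O(\log n)}$.*

*Proof.* Set $\delta=2^{-p-3}$, $\kappa=\delta/(2n)$, and $\gamma=\delta\kappa^n/(2n^2)$.

We first describe a truncation. For nonzero $x\ge0$, the pigeonhole principle gives $c\in\{\kappa\|x\|,\dots,\kappa^n\|x\|\}$ with no coordinate in $(\kappa c,c]$. Zero the coordinates at most $\kappa c$ to obtain $x'\ne0$. Its nonzero entries exceed $c$, and $\|x-x'\|_1\le\delta c/2$.

For a trial $\lambda$, apply Theorem 1.1 to $x\mapsto\mathbf 1-\lambda f(\mathbf 1-x)$ and reflect the output. This gives a point $y$ above every fixed point of $\lambda f$, with

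$$\lambda f(y)\ge y-\tfrac12\delta\gamma\kappa^n\mathbf 1.$$

Suppose $\|y\|\ge\gamma$. Each $f_i$ is $1$-Lipschitz in $\ell_1$, so truncation gives $\lambda f(y')\ge(1-\delta)y'$. Hence $\lambda^\star\le\lambda/(1-\delta)\le\lambda+2\delta$.

Suppose instead that $\|y\|<\gamma$. We claim that $\lambda^\star\ge(1-\delta)^2\lambda\ge\lambda-2\delta$. Otherwise, there is a nonzero $x=\lambda_0f(x)$ with $\lambda_0\le(1-\delta)^2\lambda$. Since $x\le\lambda f(x)$, we have $x\le y$. Let $J_{ik}=f_i(e_k)$. Expanding $f$ over the cube's vertices gives, for $u\in[0,1]^n$,

$$(1-\|u\|_1)Ju\le f(u)\le Ju+\|u\|_1^2\mathbf 1.$$

Because $\|x\|_1^2\le n^2\gamma\|x\|\le\delta c/2$, truncation yields $\lambda_0Jx'\ge(1-\delta)x'$. Rescale $x'$ to a vector $u$ with $\|u\|_1=\delta$. Then $\lambda f(u)\ge u$, so $\|y\|\ge\delta/n\ge\gamma$, a contradiction.

Bisection with this test proves the result. Each test uses $O(n(p+\log n))$ bits of residual precision. □

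## 5 THE HARDNESS BOUNDARY

**Theorem 5.1 (Degree and Coordinate Accuracy).** *The following problems are NP-hard for monotone polynomial self-maps of $[0,1]^n$ given by their rational coefficients:*

*(a) finding a point satisfying (1), with $p$ in unary, when the map has degree at most three;*

*(b) distinguishing $\mu(F)_1\le1/2$ from $\mu(F)_1=1$, when the map is multilinear and has degree at most three.*

Both reductions represent a signed value $s$ by two coordinates $c\pm\Delta s$. A multilinear squaring gate changes the scale from $\Delta$ to $\Delta^2$. Repeated squaring makes the signal doubly exponentially small, so it can move the exact fixed point while remaining below the residual tolerance. Cubic gates can keep the scale singly exponential. Their derivatives need not satisfy Definition 2.1 with small $D$. Appendix B gives both constructions.

## 6 CONCLUSION

For multilinear and quadratic maps, monotonicity suffices to select an extremal fixed point at high residual precision in quasi-polynomial time. The proof preserves the sign of the real parts of cross-derivatives while eliminating variables. We do not obtain polynomial time: each of the $O(\log n)$ levels costs a polynomial factor. Whether those factors can be avoided remains open.

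## REFERENCES

Anonymous. High-precision first-price throttling equilibria via positive-tree continuation. Under review at ICLR, 2027.

Saugata Basu, Richard Pollack, and Marie-Françoise Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

Peter Borwein and Tamás Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

Xi Chen, Christian Kroer, and Rachitesh Kumar. Throttling equilibria in auction markets. arXiv:2107.10923, 2021.

Xi Chen, Ruiquan Gao, Yuhao Li, and Mihalis Yannakakis. Tarski fixed points in quasipolynomial time. arXiv:2612.38252, 2026a.

Xi Chen, Ruiquan Gao, Yuhao Li, Aviad Rubinstein, and Mihalis Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026b.

Kousha Etessami and Mihalis Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1), 2009.

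Kousha Etessami, Alistair Stewart, and Mihalis Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. arXiv:1201.2374, 2012.

Kousha Etessami, Christos Papadimitriou, Aviad Rubinstein, and Mihalis Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In *ITCS*, 2020.

Rasmus Kyng, Yin Tat Lee, Richard Peng, Sushant Sachdeva, and Daniel A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*, 2016.

Zeev Nehari. Disconjugate linear differential operators. *Transactions of the AMS*, 129, 1967.

Daniel Perrucci and Juan Sabia. Real roots of univariate polynomials and straight line programs. *Journal of Discrete Algorithms*, 5(3), 2007.

George Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the AMS*, 24, 1922.

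Tom Richardson and Rüdiger Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

Alistair Stewart, Kousha Etessami, and Mihalis Yannakakis. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. arXiv:1302.3741, 2013.

## A PROOFS FOR THE LOCAL ALGORITHM

**Roadmap.** Section A.1 counts anchors, Section A.2 implements the scan, and Section A.3 bounds bit operations. Appendix B proves the hardness results.

### A.1 Counting Anchors

*Proof of Lemma 3.4.* Write $t_\nu=a_i^\nu$, and attach the subscript $\nu$ to the data of anchor $a^\nu$. The intervals $I_\nu=(t_\nu,t_\nu+r_\nu)$, for $\nu\le S$, are disjoint. On the closure of $I_\nu$, the polynomial $\pi_\nu$ is within relative error $\eta$ of $d_\nu\ge\delta$.

**Changes of polynomial.** Put $W_\nu=\sum_kw_{ik}(a_k^{\nu+1}-a_k^\nu)$. By (2) and (5),

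$$(1-\eta)W_\nu\le\int_{t_\nu}^{t_{\nu+1}}\psi_\nu(t)\,\mathrm dt.$$

Let $\tau_\nu$ maximize $\pi_\nu$ on $[t_\nu+r_\nu,t_{\nu+1}]$. Near-constancy on $I_\nu$ and (4) give $\psi_\nu\le\frac32\pi_\nu(\tau_\nu)$ on all of $[t_\nu,t_{\nu+1}]$. Thus

$$W_\nu\le2(t_{\nu+1}-t_\nu)\pi_\nu(\tau_\nu).$$

By (3), the coefficient of $t^j$ in $\pi_{\nu+1}-\pi_\nu$ has magnitude at most $12(j+1)4^jW_\nu$. For $|t|\le1/8$, it follows that

$$|\pi_{\nu+1}(t)-\pi_\nu(t)|\le48W_\nu\le96(t_{\nu+1}-t_\nu)\pi_\nu(\tau_\nu). \tag{8}$$

**A linear evolution.** Let $t$ run from $t_1$ to $t_{S+1}$, carrying a polynomial $\pi$. Start with $\pi_1$, and switch from $\pi_\nu$ to $\pi_{\nu+1}$ at $\tau_\nu$. The carried polynomial on $I_\nu$ is then $\pi_\nu$. Define

$$u_j(t)=16^{-j}\pi^{(j)}(t)/j!\qquad(0\le j\le N).$$

By (4), $\|u\|\le4$. Between switches, $u'=Qu$, where the only nonzero entries of $Q$ are $Q_{j,j+1}=16(j+1)$. By (8) and Cauchy's estimate, switch $\nu$ has the form

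$$u\longmapsto(I+\beta_\nu e_0^\top)u,\qquad \|\beta_\nu\|\le96(t_{\nu+1}-t_\nu).$$

This matrix is lower triangular. Multiplying the switch matrices and the intervening matrix exponentials gives $u(t)=Y(t)u(t_1)$, with

$$\|Y(t)-I\|\le e^{2\ell(16N+96)}-1\le\tfrac14.$$

**Removing the switches.** Every leading principal block of $Y$ has an inverse within $1/3$ of the identity. Hence $Y=LU$ uniquely, with $L$ lower triangular and $U$ unit upper triangular. Each row of $L^{-1}$ is the last row of one such inverse, padded with zeros. Consequently,

$$\|L^{-1}-I\|\le\tfrac13,\qquad \|L-I\|\le\tfrac12.$$

A switch changes $L$ and leaves $U$ unchanged. Therefore $\phi=L^{-1}u=Uu(t_1)$ is continuous, and $\|\phi\|\le6$. Between switches,

$$L^{-1}L'+U'U^{-1}=L^{-1}QL.$$

Taking strictly upper triangular parts gives

$$\phi_j'=16(j+1)\frac{L_{j+1,j+1}}{L_{jj}}\,\phi_{j+1}\quad(j<N),\qquad \phi_N'=0. \tag{9}$$

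Each coefficient multiplying $\phi_{j+1}$ is at least one.

Suppose $\phi_{j+1}$ has constant weak sign on each of $k$ consecutive intervals covering the domain. Then $\phi_j$ has at most $k$ monotone pieces, so it has constant weak sign on each of at most $k+1$ intervals. Downward induction shows that every $\phi_j$ has at most $N$ monotone pieces. Hence

$$\int_{t_1}^{t_{S+1}}\frac{|\phi_{j+1}|}{|\phi_j|+\delta}\,\mathrm dt\le\int_{t_1}^{t_{S+1}}\frac{|\phi_j'|}{|\phi_j|+\delta}\,\mathrm dt\le2N\log(1+6/\delta)=O(N^2).$$

For $\kappa=1+\sum_{j<N}|\phi_{j+1}|/(|\phi_j|+\delta)$, we obtain

$$\int_{t_1}^{t_{S+1}}\kappa\,\mathrm dt=O(N^3),\qquad |\phi_j|+\delta\le\kappa^j(|\phi_0|+\delta). \tag{10}$$

**Charging the anchors.** On $I_\nu$, we have $\delta/2\le u_0\le2d_\nu$ and $|\phi_0|+\delta\le4u_0$. Since $L$ is lower triangular, (10) implies $|u_j|\le6\kappa^ju_0$.

If $\rho_\nu<\ell$, choose $j\ge1$ with $|c_j|=d_\nu\rho_\nu^{-j}$. Moving the Taylor center from $t_\nu$ into $I_\nu$ changes this coefficient by at most

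$$d_\nu\rho_\nu^{-j}\sum_{l\ge1}(Nr_\nu/\rho_\nu)^l\le\tfrac12d_\nu\rho_\nu^{-j}.$$

Here we used $\binom{j+l}{l}\le N^l$ for $j+l\le N$. Thus $16^j|u_j|\ge u_0\rho_\nu^{-j}/4$, which gives $\kappa\ge1/(384\rho_\nu)$ on $I_\nu$. Each such interval contributes at least $1/(384N^3)$ to the integral in (10), so there are $O(N^6)$ of them.

Every remaining interval has length $\ell/N^3$. There are at most $2N^3$ of these. □

### A.2 Implementing the Scan

*Proof of Lemma 3.6.* Put $g(t)=G_i(x^{i\leftarrow t})$. Taylor expansion gives a rational polynomial $q$, of degree $N+1$ and polynomial encoding length, with $|q-g|,|q'-g'|\le\delta/10$ on $[0,2\ell]$.

If $q>s-3\delta/4$ throughout $[x_i,\ell]$, move to $\ell$. Otherwise, let $t_1$ be the first point of this interval where $q=s-3\delta/4$. Let $t_0$ be the last earlier point where $q=s-\delta/4$, which exists because $q(x_i)\ge s-\delta/10$.

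By the mean value theorem, $q'\le-\delta/(2\ell)<-3\delta$ somewhere in $[t_0,t_1]$. Take the first point of this interval where $q'\le-3\delta$, and round it up to the grid. Since $|g'|\le2$ and $|g''|\le8$, the rounded point satisfies $s-\delta\le g\le s$ and $-g'\ge2\delta$.

In either case, $g\ge s-\delta$ along the move, and the other components do not decrease. All operations on $q$ take polynomial time by univariate real-root isolation (Basu et al., 2006). □

### A.3 Bit Complexity

Stored points have $O(N)$ bits per coordinate. Finite differences, with errors bounded by Cauchy's estimate, give $w_{ik}$ and the required Taylor coefficients to $q$ bits in $\mathrm{poly}(N,q)$ time. Every denominator in a test is at least $\delta^3\ge2^{-3N}$. The tests and the matrix $\widetilde A$ therefore require only $N^{O(1)}$ bits. Excluding recursion, each call uses $N^{O(1)}$ operations and evaluations of its own system.

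To evaluate $z(\xi)$ or $\widehat G(\xi)$ to $q$ bits, iterate (7) with $\tau=0$. Replace each $d_i$ by a rational approximation of relative error at most $\eta$. This preserves the fixed point, the contraction factor $1/3$, and a constant margin inside the ball. Thus $O(q)$ rounded iterations suffice, each evaluating $G$ to $q+O(N)$ bits at a point of norm at most $2\ell$.

Precision increases additively between levels and remains $N^{O(1)}$. An evaluation at depth $j$ therefore costs $N^{O(j+1)}$ operations and evaluations of the original system. Multiplying by the number of calls gives $N^{O(\log(2m))}$.

## B PROOF OF THE HARDNESS RESULTS

### B.1 A Bounded Circuit for Satisfiability

Take a 3-CNF formula with $k$ variables and $M$ clauses. Put $L=6+\lceil\log_2M\rceil$ and $\gamma=1/(4M)$. For $t\in[0,1]$, define $s_j(t)$ by applying $s\mapsto2s^2-1$ exactly $jL$ times to $t$.

Interpret $s_j=1$ as true and $s_j=-1$ as false. The *violation* of a clause is the product of the factors $(1\mp s_j)/2$ indicating that its literals are false. Let $q(t)$ be the average violation minus $2\gamma$.

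If the formula is unsatisfiable, then $q\ge\gamma$ on $[0,1]$. Indeed, we may assume that each clause uses distinct variables. The average violation is then the expected fraction of violated clauses under a product distribution, which is at least $1/M$.

If $((-1)^{e_j})_{j\le k}$ satisfies the formula, with $e_j\in\{0,1\}$, take

$$t=\cos\Big(2\pi\Big[\frac3{16}+\sum_{j=1}^ke_j2^{-jL-1}\Big]\Big)\in[\tfrac14,\tfrac12].$$

The double-angle formula gives $|s_j(t)-(-1)^{e_j}|\le2\pi2^{-L}$. Every violation is at most $\pi2^{-L}\le\gamma$, so $q(t)\le-\gamma$.

Using $ss'=((s+s')/2)^2-((s-s')/2)^2$, compute $q$ by a polynomial-size layered circuit with inputs $t$ and $1$. Each layer either squares previous values or takes rational linear combinations whose absolute coefficients sum to at most three. Values are carried forward by multiplication by one. All gate values lie in $[-1,1]$. Let $K$ be the number of layers.

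### B.2 Monotone Encoding

Put $c(t)=(1+t)/3$. At scale $\Delta$, represent a value $s$ by two coordinates, called *rails*, with intended values $c(t)\pm\Delta s$.

At scale $1/3$, the input rails are nondecreasing affine functions of $t$ with values in $[0,1]$. For a linear gate $\sum_j\alpha_js_j$, give weight $|\alpha_j|/3$ to the rail of the appropriate sign, and give the remaining weight to $c(t)$. These convex combinations represent the output at scale $\Delta/3$.

Let $z$ be the positive output rail. The feedback rule is

$$\Psi=\frac{t_1+t_2+t_3}{3}+\frac{1-t_1}{6}\Big(t_2\big(z-c(t_3)\big)+\kappa\Big). \tag{11}$$

Differentiation shows that it is nondecreasing in all five arguments on $[0,1]^5$. It equals zero and one at the bottom and top corners, so its values lie in $[0,1]$.

### B.3 Coordinate Accuracy for Multilinear Maps

*Proof of Theorem 5.1(b).* Duplicate every rail. If $a,b$ represent $s$ at scale $\Delta$, and $a',b'$ are their duplicates, use

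$$\frac{a+b+a'+b'}4\pm\frac{(a-b)(a'-b')}4.$$

Both expressions are monotone and multilinear, take values in $[0,1]$, and represent $s^2$ at scale $\Delta^2$.

The final scale satisfies $\Delta\ge3^{-2^K}$. A separate chain of $K$ squarings, again using duplicates, produces a coordinate

$$\kappa=(\gamma/12)^{2^K}\in(0,\Delta\gamma/4].$$

Update each of the first three coordinates $t_1,t_2,t_3$ by (11), and feed $t_1$ to the circuit. The resulting map is monotone, multilinear, and of degree at most three.

At a fixed point, the three coordinates share a value $t$, the other coordinates have their intended values, and

$$(1-t)\big(t\Delta q(t)+\kappa\big)=0.$$

For an unsatisfiable formula, this forces $t=1$. For a satisfiable formula, the point $t\in[1/4,1/2]$ from Section B.1, together with the intended values, satisfies $F(x)\le x$. Hence $\mu(F)_1\le1/2$. □

### B.4 Residual Accuracy for Cubic Maps

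*Proof of Theorem 5.1(a).* Identify $t_1=t_2=t_3=t$ in (11). Fix a small rational $\omega\in(0,1/10]$. For a squaring gate with input rails $a,b$ at scale $\Delta$, put

$$\lambda=\omega/\Delta,\qquad g_\pm(u)=u\pm\lambda u^2+\lambda^2u^3,\qquad \chi=\frac1{6(1+\lambda)^2}.$$

We have $g_\pm'\ge2/3$ everywhere and $g_\pm'\le3(1+\lambda)^2$ on $[-1,1]$. The updates

$$z_\pm\longmapsto z_\pm+\chi\big(g_\pm(a-z_\pm)+g_\pm(b-z_\pm)\big)$$

are therefore monotone and take values in $[0,1]$. Each has a unique stationary value $Z_\pm(a,b)$, lying between $a$ and $b$. This value is nondecreasing in both inputs and commutes with their common translation.

For $a,b=c\pm\Delta s$, substitution gives $Z_\pm=c\pm\Delta\varphi$, where

$$\varphi(1+3\omega^2s^2+\omega^2\varphi^2)=\omega(s^2+\varphi^2).$$

When $|s|\le2$, comparison at $0$ and $5\omega$ shows that $0\le\varphi\le5\omega$. Thus $\varphi/\omega=s^2+O(\omega^2)$. The rails remain exactly symmetric about $c$, and represent an approximate square at scale $\omega\Delta$.

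While errors are at most one, each layer multiplies them by at most three and adds $O(\omega^2)$. Some $\omega$ of polynomial encoding length therefore keeps all errors below $\gamma/2$. All scales and coefficients have polynomial encoding length. With $\Delta$ now denoting the final scale, use the constant $\kappa=\Delta\gamma/8$ in (11).

If the formula is satisfiable, the intended values at the point from Section B.1 satisfy $F(x)\le x$. Every output satisfying (1) then has $y_1\le1/2$.

Suppose the formula is unsatisfiable and $F(y)\le y+\varepsilon\mathbf 1$. Let $\chi_0$ be the smallest coefficient $\chi$. A squaring rail is at least $Z_\pm(a,b)-\varepsilon/\chi_0$, and every other rail is at least its update minus $\varepsilon$. Monotonicity and translation invariance let these errors add across layers. At $t=y_1$,

$$z\ge c(t)+\Delta\gamma/2-(K+1)\varepsilon/\chi_0.$$

Choose a polynomially bounded $p$ so that $\varepsilon=2^{-p}$ makes the right side at least $c(t)$ and satisfies $\varepsilon\le\kappa/24$. Equation (11) now gives $(1-t)\kappa/6\le\varepsilon$, so $y_1\ge3/4$. An output satisfying (1) therefore decides satisfiability. □
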